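\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\mI}{m_{\rm id}}
\newcommand{\mW}{m_{\rm weak}}
\newcommand{\CC}{\textnormal{\textsc{CoverChallenge}}}

\title{Beyond the Tree: Exact Pair Budgets for Escaping\\ the Global Gap in Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many distinct pairs of arms a dueling bandit policy must compare when it knows only that a Condorcet winner exists. The tree-guided framework of Wang and Ding finds the winner among $N$ arms using $N-1$ pairs, but its guarantees depend on the smallest gap $\Delta$ in the whole preference matrix, rather than on the smallest gap $\Delta^\star$ of the winner. We show that no choice of tree, schedule, or pairwise test removes this dependence, and we determine the exact pair budgets that do. (1) For best-arm identification and strong regret, a guarantee in terms of any function of $\Delta^\star$ requires $\lceil 3N/2\rceil-2$ pairs. (2) For weak regret it requires $\lceil 5N/2\rceil-5$ pairs. (3) Both budgets can be met with probability arbitrarily close to one. Our identification routine replaces the tree by a repairable edge cover and has the worst-case optimal expected cost $O((\Delta^\star)^{-2}[N\log(1/\delta)+\log\log(1/\Delta^\star)])$. (4) Weak regret can avoid the iterated logarithm only if all $\binom N2$ pairs are allowed.
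\end{abstract}

\section{Introduction}

In a dueling bandit \citep{yue,bengs}, the learner picks two of $N$ arms in each round and sees only which one wins. A Condorcet winner is an arm preferred to each of the others. The learner may want to name it with confidence $1-\delta$ (\emph{best-arm identification}, BAI), to include it in almost every duel (\emph{weak regret}), or to play it against itself (\emph{strong regret}). \citet{wd} handle all three objectives with one knockout routine, \textsc{TreeAscent}. This routine compares only $N-1$ distinct pairs, which is useful whenever each new head-to-head experiment has to be set up separately. Its cost, however, is $O(N\Delta^{-2}[\log(1/\delta)+\log(1/\Delta)])$, where the \emph{global gap} $\Delta$ is the smallest gap between any two arms. Two nearly tied losers can therefore stall it, even when the \emph{winner gap} $\Delta^\star$ is large. This leads to our question: {\it How far from a tree must the comparisons be before the global gap can be replaced by the winner gap?}

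One might hope to keep the tree. \citet{wd} remove $\Delta$ by capping each test when a lower bound on $\Delta^\star$ is given. They accordingly attribute the dependence on $\Delta$ to the pairwise test, and leave open whether such a bound can be learned online without losing their guarantees. Other algorithms adapt to the winner gap without side information, for BAI up to logarithmic factors \citep{maiti,saad26}, for weak regret \citep{saad24}, and for strong regret \citep{saha}. Their analyses do not address how many pairs this takes.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Exact pair thresholds (Definition~\ref{def:threshold}) for guarantees in terms of $\Delta^\star$. Here $\ell=\log\log(e/\Delta^\star)$, and $\eta$ bounds the probability of exceeding the threshold. With $3N$ pairs in expectation, the third bound becomes $O((\Delta^\star)^{-2}[N+\ell])$.}
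\label{tab}
\begin{tabular}{lll}
\toprule
Objective & Pair threshold & Expected cost at the threshold\\
\midrule
$\delta$-BAI, $\delta\le 1/(12N)$ & $\lceil 3N/2\rceil-2$ & $O((\Delta^\star)^{-2}[N\log(1/\delta)+\ell])$\\
Strong regret, anytime & $\lceil 3N/2\rceil-2$ & $O((\Delta^\star)^{-2}N\log(T/\eta))$\\
Weak regret & $\lceil 5N/2\rceil-5$ & $O((\Delta^\star)^{-2}[N\log(N/\eta)+\ell])$\\
Weak regret without $\ell$ & $\binom N2$ & $O((\Delta^\star)^{-2}N)$ \citep{saad24}\\
\bottomrule
\end{tabular}
\end{table}

In this work, we show that the tree itself is an obstruction, and we answer the question exactly (Table~\ref{tab}). The reason is that a policy without gap information can never certify a tie. While all comparisons look tied, it must bring every arm into some pair, since an unused arm might win by a wide margin. These $N/2$ pairs may all turn out to be useless, and $N-1$ further pairs are then needed. Weak regret can be forced to spend about $N$ more on a decoy. For the matching upper bounds we introduce \CC, which keeps every surviving arm in a pair and needs at most one new pair per elimination. Without any gap information, it recovers the known-gap BAI rate of \citet{wd} in expectation, up to one unavoidable additive term $(\Delta^\star)^{-2}\log\log(1/\Delta^\star)$. Finally, we show that this term also enters weak regret as soon as a single pair is left out, although weak regret has no stopping rule.\footnote{Appendix~\ref{app:rw} discusses earlier work and the ideas we borrow. All proofs are in Appendices~\ref{app:lower}--\ref{app:regret}.}

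\section{Problem Formulation}

There are $N\ge3$ arms and an unknown matrix $P$ with entries $p_{i,j}=1-p_{j,i}\in(0,1)$. In round $t$ a possibly randomized policy selects $(i_t,j_t)\in[N]^2$, and $i_t$ wins with probability $p_{i_t,j_t}$, independently of the past. We say that $i$ \emph{beats $j$ by $d$} if $p_{i,j}=1/2+d$. For an instance with Condorcet winner $a^\star$, put
\[
\Delta^\star=\min_{i\ne a^\star}\left(p_{a^\star,i}-\tfrac12\right)>0,\qquad
\Delta=\min_{i\neq j}\left|p_{i,j}-\tfrac12\right|,\qquad
\ell=\log\log\frac{e}{\Delta^\star}.
\]
Our upper bounds assume only that $a^\star$ exists, so they allow ties and cycles among the other arms. Our lower bounds constrain the policy only on the class $\cO$ of instances where $p_{i,j}>1/2$ defines a strict total order. Every instance in $\cO$ has $\Delta>0$, as \citet{wd} assume. Logarithms are natural, and $C$ and the constants in $O(\cdot)$ are universal.

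\paragraph{Objectives.}
A BAI algorithm stops at time $\tau$ with an arm $\widehat a$. It is \emph{$\delta$-correct} if it stops with $\widehat a=a^\star$ with probability at least $1-\delta$. Regret is binary, as in \citet{cf}. Among the first $T$ rounds, $R_T^{\rm weak}$ counts those with $a^\star\notin\{i_t,j_t\}$, and $R_T^{\rm str}$ counts those with $(i_t,j_t)\ne(a^\star,a^\star)$. Regret policies do not know $T$.

\begin{definition}[Winner-gap guarantee]\label{def:wg}
A policy has a \emph{winner-gap guarantee} for an objective if there is a finite-valued function $f$ such that, on every $P\in\cO$:
\begin{itemize}
\item for $\delta$-BAI, it is $\delta$-correct and $\E\tau\le f(\Delta^\star)$;
\item for strong regret, $\E R_T^{\rm str}\le f(\Delta^\star)\log T$ for all $T\ge2$;
\item for weak regret, $\E R_\infty^{\rm weak}\le f(\Delta^\star)$.
\end{itemize}
\end{definition}
The function $f$ may depend on $N$ and $\delta$ and may grow arbitrarily fast.

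\paragraph{Pair budgets.}
Let $G_t$ be the graph on $[N]$ whose edges are the pairs of distinct arms compared by round $t$. Let $M$ be the number of edges of $G_\infty=\bigcup_tG_t$. Repeating a pair does not increase $M$.

\begin{definition}[Pair threshold]\label{def:threshold}
The \emph{pair threshold} of a guarantee is the least integer $m$ such that, for every $\eta>0$, some policy has the guarantee and satisfies $\sup_{P\in\cO}\PP_P(M>m)\le\eta$.
\end{definition}
We write $\mI=\lceil 3N/2\rceil-2$ and $\mW=\lceil 5N/2\rceil-5$.

\section{Pair-Budget Barriers}

The bounds in this section allow a policy to choose pairs adaptively, interleave tests, and reuse samples in any way.

\subsection{BAI and Strong Regret: Half an Extra Pair per Arm}

\begin{theorem}[Identification barrier]\label{thm:id}
Every policy with a winner-gap guarantee for $\delta$-BAI satisfies
\[
\sup_{P\in\cO}\E_PM\ge(1-2\delta)\left(\frac{3N}2-2\right).
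\]
A winner-gap guarantee for strong regret implies the same bound with $\delta=0$. For strong regret, and for BAI with $\delta\le1/(12N)$, it follows that $\sup_{P\in\cO}\PP_P(M\ge\mI)\ge1/(2N^2)$.
\end{theorem}

Below the threshold we can also quantify the dependence on $\Delta$.

\begin{proposition}[Cost of missing pairs]\label{prop:missing}
Let $1\le r\le\lfloor(N-1)/2\rfloor$ be an integer and let $\delta\le(r/N)^4/30$. Suppose that, on every instance in $\cO$, an algorithm is $\delta$-correct and has $M\le\mI-r$ almost surely. Then for all $0<\gamma\le d\le1/4$, some $P\in\cO$ with $\Delta=\gamma$ and $\Delta^\star=d$ has
\[
\E_P\tau\ge\frac{r^2}{64N\gamma^2}\log\frac1\delta .
\]
\end{proposition}

\paragraph{Remark.}
A tree corresponds to $r=\lfloor(N-1)/2\rfloor\ge N/4$. For $\delta\le10^{-4}$, every algorithm that uses at most $N-1$ pairs therefore needs $\Omega(N\Delta^{-2}\log(1/\delta))$ duels, even when $\Delta^\star=1/4$. The leading term of \textsc{TreeAscent} is thus optimal among such algorithms. The lower bound of \citet{wd} has $\Delta=\Delta^\star$ and cannot separate the two gaps. Their obstruction with $\Delta\ll\Delta^\star$ concerns one specific policy.

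\subsection{Weak Regret: A Second Star}

Finite weak regret requires the winner to meet every other arm eventually. We show that a decoy can be made to do so first.

\begin{theorem}[Weak-regret barrier]\label{thm:weaklower}
Every policy with a winner-gap guarantee for weak regret satisfies, for all integers $0\le r\le N-2$,
\[
\sup_{P\in\cO}\PP_P(M\ge\mW-r)\ge\max\left\{\frac1{N^2},\frac r{2N}\right\}.
\]
\end{theorem}

\subsection{Weak Regret without the Iterated Logarithm: Every Pair}

Let $\cO_\gamma\subset\cO$ consist of the total orders in which every gap equals $\gamma$.

\begin{theorem}[Complete-graph barrier]\label{thm:complete}
If a policy satisfies $\sup_{P\in\cO}\E_PM\le(1-q)\binom N2$ for some $q>0$, then
\[
\limsup_{\gamma\downarrow0}\ \max_{P\in\cO_\gamma}\frac{\E_PR_\infty^{\rm weak}}{\gamma^{-2}\log\log(1/\gamma)}\ge\frac q{16}.
\]
\end{theorem}

\paragraph{Remark.}
\textsc{WR-TINF} has binary weak regret $O(N/(\Delta^\star)^2)$ on every Condorcet instance (\citealp[Theorem~4.2]{saad24}, as converted by \citealp{wd}). If a policy compares all pairs with probability at most $\eta<1$ on every instance, Theorem~\ref{thm:complete} applies to it with $q=(1-\eta)/\binom N2$. Hence the pair threshold of this rate is exactly $\binom N2$. \citet{wd} suggest that a sharper test might reduce their $\log(1/\Delta)$ to $\log\log(1/\Delta)$. For weak regret, no policy with a sparse comparison graph can eliminate what remains.

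\section{Cover-Guided Identification}

\subsection{Repairable Edge Covers}

A \emph{cover} of a set $A$ with $|A|\ge2$ is a graph on $A$ whose components are single edges, apart from one three-vertex path when $|A|$ is odd. It has $\lceil|A|/2\rceil$ edges. If the surviving arms are covered, the winner always has an opponent that it beats by at least $\Delta^\star$.

\begin{lemma}[One-edge repair]\label{lem:repair}
Suppose one vertex is added to $A$, or one is deleted and at least two remain. A cover of $A$ can be turned into a cover of the new set by dropping edges and inserting at most one edge.
\end{lemma}

\subsection{Winner Identification by \CC}

Algorithm~\ref{alg} makes passes at scales $g=1/2,1/4,\ldots$, and each arm takes one turn per pass. An active arm challenges its neighbor in the cover. An eliminated arm $u$ challenges the arm $\pi(u)$ that eliminated it, so a mistake can be detected without a new pair. Short \emph{probes} raise or lower the challenger's credit, and the turn ends when the credit runs out. Only a long \emph{confirmation} can change an arm's status.

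\begin{algorithm}[t]
\caption{\CC$(\delta)$: Cover-guided winner identification}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Confidence $\delta\in(0,1/2]$. Every test uses new samples.
\STATE $\delta_0\leftarrow2^{-36}\delta$, $A\leftarrow[N]$, and $F\leftarrow$ any cover of $A$.
\FOR{pass $j=1,2,\ldots$}
\STATE $g\leftarrow2^{-j}$, $k\leftarrow0$, and $h_x\leftarrow0$ for all $x\in[N]$.
\FOR{$u=1,\ldots,N$}
\STATE $X\leftarrow1$.
\WHILE{$X>0$}
\STATE If $u\in A$, let $v$ be an $F$-neighbor of $u$ and set $x\leftarrow v$. Otherwise set $v\leftarrow\pi(u)$ and $x\leftarrow u$.
\STATE $\lambda\leftarrow\log\dfrac{3N\,2^{h_x}}{\delta_0(k+j^{-2})}$.
\STATE \emph{Probe:} compare $u$ and $v$ for $24/g^2$ rounds. Add $1$ to $X$ if $u$'s win frequency exceeds $1/2+3g/4$, and subtract $1$ otherwise.
\STATE \emph{Confirm} with probability $1/\lambda$: increment $h_x$ and compare $u$ and $v$ for $\lceil32\lambda/g^2\rceil$ rounds. This is a \emph{success} if $u$'s win frequency exceeds $1/2+g/4$.
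\IF{a success occurred}
\STATE Increment $k$. If $u\in A$, delete $v$ from $A$ and set $\pi(v)\leftarrow u$. Otherwise \emph{revive} $u$ by adding it to $A$.
\STATE If $A=\{\widehat a\}$ is a singleton, \textbf{return} $(\widehat a,\pi,g)$. Otherwise repair $F$ by Lemma~\ref{lem:repair}.
\ENDIF
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two choices keep the cost linear in $N$. First, a confirmation of length about $\lambda/g^2$ is run with probability $1/\lambda$, so high confidence costs little on a tied pair. Second, the error level $e^{-\lambda}$ grows with the number $k$ of successes in the current pass. There are only about $N$ successes over all passes, so these levels can be summed across scales. The factor $j^{-2}$, which produces the iterated logarithm, is needed only for the first success of a pass.

\begin{theorem}[Cover-guided identification]\label{thm:cover}
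On every instance with a Condorcet winner, \CC$(\delta)$ is $\delta$-correct and satisfies
\[
\E\tau\le\frac{C}{(\Delta^\star)^2}\left(N\log\frac1\delta+\ell\right),
\qquad
\E(M-\mI)_+\le\delta N.
\]
\end{theorem}

\section{Objective-Specific Exploitation}

\subsection{BAI: Stop within the Budget}

\begin{corollary}[Hard pair budget]\label{cor:hard}
For $\delta\le1/N$, some $\delta$-correct algorithm has the sample complexity of Theorem~\ref{thm:cover} and never compares more than $\mI$ pairs.
\end{corollary}

\paragraph{Remark.}
Both terms of the sample complexity are needed on $\cO_\gamma$ by any algorithm that is $\delta$-correct on all Condorcet instances, with $\delta\le1/10$. The first is the lower bound of \citet{wd}. The second is needed along a sequence of gaps tending to zero (Appendix~\ref{app:lil}). By Theorems~\ref{thm:id} and~\ref{thm:cover}, the optimal expected number of pairs is $3N/2+O(\delta N+1)$ at every confidence level. So the budget at which any winner-gap guarantee becomes possible already permits the best rate.

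\subsection{Weak Regret: Watch the Incumbent}

The policy repeats the following cycle. It runs \CC$(\delta)$ to obtain an incumbent $c$, and then \emph{watches} $c$. A watch runs the passes $j=1,2,\ldots$ of Algorithm~\ref{alg} with turns for the arms $u\ne c$, always taking $v=x=c$. The first success ends the watch and the cycle.

\begin{theorem}[Weak regret]\label{thm:weak}
For $\delta\in(0,1/2]$, on every instance with a Condorcet winner, this policy satisfies
\[
\E R_\infty^{\rm weak}\le\frac{C}{(\Delta^\star)^2}\left(N\log\frac1\delta+\ell\right),
\qquad
\E(M-\mW)_+\le\delta N.
\]
\end{theorem}

\paragraph{Remark.}
Taking $\delta=\eta/N$ attains the threshold of Theorem~\ref{thm:weaklower}. Taking $\delta=1/2$ gives regret $O((\Delta^\star)^{-2}[N+\ell])$ with $\E M\le3N$. The factor $q$ in Theorem~\ref{thm:complete} also has the right order. For $N\ge13$ and $q\le1/2$, run the latter policy with probability $2q$ and \textsc{WR-TINF} otherwise. Then $\E M\le(1-q)\binom N2$ and the regret is $O((\Delta^\star)^{-2}[N+q\ell])$.

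\subsection{Strong Regret: Recheck Then Self-Play}

Fix $\eta\in(0,1/2]$ and put $B_s=\lceil4N/\eta\rceil^{2^s}$. Phase $0$ runs \CC$(1/B_0)$ and stores its output $(c,\pi,g)$. Phase $s\ge1$ \emph{rechecks} the stored output by comparing $\pi(x)$ and $x$ for $\lceil128g^{-2}\log B_s\rceil$ rounds, for each $x\ne c$. If some $\pi(x)$ has win frequency at most $1/2+g/16$, the output is replaced by a new run of \CC$(1/B_s)$. Every phase $s\ge0$ ends with $B_s$ rounds of $(c,c)$.

\begin{theorem}[Anytime strong regret]\label{thm:strong}
On every instance with a Condorcet winner, this policy satisfies $\PP(M>\mI)\le\eta$ and, for all $T\ge2$,
\[
\E R_T^{\rm str}\le\frac{CN}{(\Delta^\star)^2}\log\frac T\eta .
\]
\end{theorem}

\section{Limitations and Future Work}

The pair thresholds are exact, but the constants in our sample bounds are large, and we have not tested the algorithms empirically. Three questions remain.
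\textit{(i)} For weak regret we determine the high-probability budget. The smallest expected number of pairs may have a constant below $5/2$.
\textit{(ii)} We do not know whether the factor $r^2/N$ in Proposition~\ref{prop:missing} is tight when $r=o(N)$.
\textit{(iii)} Our bounds use the smallest winner gap. Adapting to all the winner's gaps may require more pairs.

\begin{thebibliography}{99}\small
\bibitem[Assadi and Wang(2020)]{aw} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem[Bengs et~al.(2021)]{bengs} V.~Bengs, R.~Busa-Fekete, A.~El Mesaoudi-Paul, and E.~H\"ullermeier. Preference-based online learning with dueling bandits: a survey. \emph{JMLR}, 2021.
\bibitem[Chen and Frazier(2017)]{cf} B.~Chen and P.~I. Frazier. Dueling bandits with weak regret. \emph{ICML}, 2017.
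\bibitem[Chen and Li(2015)]{cl} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem[Chen et~al.(2017)]{clq} L.~Chen, J.~Li, and M.~Qiao. Towards instance optimal bounds for best arm identification. \emph{COLT}, 2017.
\bibitem[Falahatgar et~al.(2017)]{fal} M.~Falahatgar, A.~Orlitsky, V.~Pichapati, and A.~T. Suresh. Maximum selection and ranking under noisy comparisons. \emph{ICML}, 2017.
\bibitem[Farrell(1964)]{farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann.\ Math.\ Statist.}, 1964.
\bibitem[Feige et~al.(1994)]{feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J.\ Comput.}, 1994.
\bibitem[Grossman and Moshkovitz(2016)]{gm} O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. \emph{FOCS}, 2016.
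\bibitem[Karnin(2016)]{karnin} Z.~Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem[Kaufmann et~al.(2016)]{kcg} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem[Komiyama et~al.(2015)]{kom} J.~Komiyama, J.~Honda, H.~Kashima, and H.~Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. \emph{COLT}, 2015.
\bibitem[Maiti et~al.(2024)]{maiti} A.~Maiti, R.~Boczar, K.~Jamieson, and L.~Ratliff. Near-optimal pure exploration in matrix games: a generalization of stochastic bandits and dueling bandits. \emph{AISTATS}, 2024.
\bibitem[Pohl(1972)]{pohl} I.~Pohl. A sorting problem and its complexity. \emph{Commun.\ ACM}, 1972.
\bibitem[Procaccia(2008)]{pro} A.~D. Procaccia. A note on the query complexity of the Condorcet winner problem. \emph{Inform.\ Process.\ Lett.}, 2008.
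\bibitem[Saad et~al.(2024)]{saad24} E.~M. Saad, A.~Carpentier, T.~Koc\'ak, and N.~Verzelen. On weak regret analysis for dueling bandits. \emph{NeurIPS}, 2024.
\bibitem[Saad et~al.(2026)]{saad26} E.~M. Saad, V.~Thuot, and N.~Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
\bibitem[Saha and Gaillard(2022)]{saha} A.~Saha and P.~Gaillard. Versatile dueling bandits: best-of-both-world analyses for online learning from preferences. \emph{ICML}, 2022.
\bibitem[Wang and Ding(2026)]{wd} P.~Wang and Y.-X. Ding. Tree-guided identify-then-exploit: a unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
\bibitem[Yao et~al.(2026)]{yao} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem[Yue et~al.(2012)]{yue} Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims. The $K$-armed dueling bandits problem. \emph{J.\ Comput.\ Syst.\ Sci.}, 2012.
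\end{thebibliography}

\appendix

\section{Related Work}\label{app:rw}

\subsection{Regret Minimization}

\citet{cf} obtained horizon-free weak regret with their winner-stays policy. \citet{saad24} reached linear dependence on $N$ in terms of the winner gap. For strong regret, \citet{kom} showed that every nonwinner must be refuted by arms that beat it, and \citet{saha} gave finite-time bounds in terms of the winner's gaps. Our Lemma~\ref{lem:star} applies the refutation principle at instances with ties. We take the identify-then-exploit template and the doubly exponential self-play blocks from \citet{wd}.

\subsection{Pure Exploration}

Knockouts with increasing confidence appear in \citet{feige} and \citet{fal}, where the noise level or the accuracy is known. For unknown gaps, \citet{karnin} finds a stronger opponent for each nonwinner and then verifies these opponents, as our recheck does. \citet{maiti} and \citet{saad26} give instance-dependent bounds. These are finer than ours in the gaps, but they hide logarithmic factors and hold with high probability rather than in expectation.

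The iterated-logarithm barrier for sequential tests is due to \citet{farrell}. Lemma~\ref{lem:farrell} is a version of his result, proved with disjoint stopping windows as in \citet{cl}. The new step in Theorem~\ref{thm:complete} is that an omitted pair turns a weak-regret policy into such a test. In ordinary bandits, \citet{cl}, \citet{clq}, and \citet{yao} make the iterated logarithm additive by adapting how confidence is allocated across scales, and our error levels follow that idea. The challenger's credit resembles the budget of \citet{aw}. The aim of reserving long tests for promising coins appears in \citet{gm}.

\subsection{Counting Pairs}

Without noise or ties, $N-1$ queries find a promised Condorcet winner, and $2N-\lfloor\log_2N\rfloor-2$ are needed to decide whether one exists (see \citealp{pro}). Our $\mI$ equals the number of comparisons needed to find both a maximum and a minimum \citep{pohl}, though we know of no reduction between the problems. To our knowledge, the thresholds in Table~\ref{tab} are new.

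\section{Pair-Budget Barriers}\label{app:lower}

\subsection{Preliminaries}

Let $P^0$ be the instance with all entries $1/2$. Let $P[v,d]$ be obtained from $P$ by making $v$ beat every other arm by $d$. Let $\overline\cO$ be the class of instances with a Condorcet winner whose arms can be ordered so that $p_{i,j}\ge1/2$ whenever $i$ precedes $j$. If $P\in\overline\cO\cup\{P^0\}$, then $P[v,d]\in\overline\cO$. Breaking ties slightly shows that each member of $\overline\cO$ is a limit of members of $\cO$ with the same winner and the same $\Delta^\star$.

The probability of an event determined by the first $t$ rounds is a polynomial in $P$. We use two consequences. First, winner-gap guarantees extend from $\cO$ to $\overline\cO$: pass to the limit in $\E R_T$, in $\E\min\{\tau,t\}$, and in $\PP(\tau\le t,\widehat a\ne a^\star)$, and then let $T,t\to\infty$ where needed. Second, $\PP_P(M\ge m)$ and $\PP_P(e\in G_\infty)$ are increasing limits of polynomials, hence lower semicontinuous in $P$. Lower bounds on $\PP_P(M\ge m)$ or $\E_PM$ at $P\in\overline\cO\cup\{P^0\}$ therefore also bound the suprema over $\cO$.

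We include the policy's random seed in the initial history. Let $\sigma$ be a stopping time, let $n_e$ count the duels on pair $e$ up to $\sigma$, and let $A\subseteq\{\sigma<\infty\}$ be determined at $\sigma$. With $\kl$ the Bernoulli relative entropy, any two instances $P,P'$ satisfy
\begin{equation}\label{eq:com}
\sum_e\E_P[n_e]\,\kl(p_e,p'_e)\ge\kl(\PP_P(A),\PP_{P'}(A))\ge\PP_P(A)\left(\log\frac{\PP_P(A)}{\PP_{P'}(A)}-1\right).
\end{equation}
The first inequality is Lemma~1 of \citet{kcg}, applied at $\min\{\sigma,t\}$ with $t\to\infty$. The second uses $(1-a)\log(1-a)\ge-a$. For $\gamma\le1/4$, we have $\kl(\frac12\pm\gamma,\frac12)\le4\gamma^2$ and $\kl(\frac12-\gamma,\frac12+\gamma)\le16\gamma^2$.

\begin{lemma}[The winner must meet its rivals]\label{lem:star}
Let a policy have a winner-gap guarantee, let $i\ne v$, and let $E$ be the event that $\{v,i\}$ is never compared.
\begin{enumerate}
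\item[(a)] For $\delta$-BAI, $\PP_P(E)\le2\delta$ when $P=P^0[v,d]$.
\item[(b)] For strong regret, $\PP_P(E)=0$ when $P=P^0[v,d]$.
\item[(c)] For weak regret, $\PP_P(E)=0$ for every $P\in\overline\cO$ with winner $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The event $E\cap\{\tau\le t,\widehat a=v\}$ has probability at most $\delta$ under $P[i,\epsilon]$, and its probability does not depend on $p_{v,i}$. As $\epsilon\to0$, the entries of $P[i,\epsilon]$ on all other pairs converge to those of $P$. Letting $t\to\infty$ gives $\PP_P(E,\widehat a=v)\le\delta$. Also $\PP_P(\widehat a=v)\ge1-\delta$.

(b) Suppose $\rho=\PP_P(E)>0$. On $E$, each round involving $i$ incurs regret under $P$. Let $L=(2f(d)/\rho)\log T$. By Markov's inequality, with probability at least $\rho/2$, the first $T$ rounds include no comparison of $\{v,i\}$ and at most $L$ rounds involving $i$. The other pairs containing $i$ are tied in $P$, so this event has probability at least $(\rho/2)(1-2\epsilon)^L$ under $P[i,\epsilon]$. Fix $\epsilon>0$ so small that $(1-2\epsilon)^L\ge T^{-1/2}$ for all $T$. The regret under $P[i,\epsilon]$ is then at least $(\rho/2)T^{-1/2}(T-L)$, which is not $O(\log T)$.

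(c) Suppose $\rho=\PP_P(E)>0$. Weak regret is finite almost surely, so on $E$ the arm $i$ is played finitely often. For some $L$, with probability at least $\rho/2$, it is played in at most $L$ rounds. Under $P[i,1/4]$ each outcome involving $i$ has probability at least $1/4$. Hence the weak regret there by time $T$ is at least $(\rho/2)4^{-L}(T-L)$, which is unbounded.
\end{proof}

\subsection{BAI and Strong Regret}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Put $\delta=0$ for strong regret. The event that $v$ is isolated in $G_\infty$ has the same probability under $P^0$ and $P^0[v,1/4]$. By Lemma~\ref{lem:star}, this probability is at most $2\delta$. Hence $\E_{P^0}M\ge(1-2\delta)N/2$. Each edge avoids $N-2$ arms. So for some $v$, the expected number of edges avoiding $v$ is at least $(1-2\delta)(N-2)/2$ under $P^0$.

By lower semicontinuity, the same bound holds under $P^0[v,d]$ up to $o(1)$ as $d\to0$. Under that instance, Lemma~\ref{lem:star} also gives at least $(1-2\delta)(N-1)$ expected edges containing $v$. Adding the two counts proves the first claim.

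Now let $\eta=\sup_{\cO}\PP(M\ge\mI)$. Since $\mI-1\le3N/2-5/2$, we have $\sup_{\cO}\E M\le3N/2-5/2+\eta N^2/2$. For $\delta\le1/(12N)$, the first claim gives $\sup_{\cO}\E M\ge3N/2-9/4$. Thus $\eta\ge1/(2N^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:missing}]
Put $k=\lfloor(N-1)/2\rfloor-r$, so that $M\le N-1+k$ and $N\ge2(k+r)+1$. Fix $Q\in\cO_\gamma$, and let $U_v$ count the other arms never compared with $v$.

Let $1\le s\le r$. If $v$ lies in none of the first $k+s$ distinct pairs (or in none at all, if there are fewer), then at most $N-1-s$ pairs contain $v$, so $U_v\ge s$. This event has the same probability under $Q$ and $Q[v,d]$. In every run it holds for at least $N-2(k+s)\ge2(r-s)+1$ arms $v$. Therefore
\[
\sum_v\E_{Q[v,d]}U_v\ge\sum_{s=1}^r\bigl(2(r-s)+1\bigr)=r^2.
\]
Choose $v$ such that $P=Q[v,d]$ has $\E_PU_v\ge r^2/N$. This instance has the stated gaps. We may assume $\E_P\tau<\infty$.

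For $i\ne v$, let $A_i$ be the event that the algorithm stops with $\widehat a\ne i$ without comparing $\{v,i\}$. Put $a_i=\PP_P(A_i)$ and $S=\sum_{i\ne v}a_i$. Then $S\ge\E_PU_v-\delta\ge r^2/(2N)$.

Reversing every pair that $i$ loses gives a total order with winner $i$, under which $A_i$ has probability at most $\delta$. Restoring the entry $p_{v,i}$ does not change this probability. Apply \eqref{eq:com} to $P$ and the resulting instance. The two differ only on pairs of gap $\gamma$ lost by $i$, and each pair has just one loser. Summing over $i$ and using convexity gives
\[
16\gamma^2\E_P\tau\ge\sum_{i\ne v}a_i\log\frac{a_i}{e\delta}\ge S\log\frac{S}{eN\delta}\ge\frac{r^2}{4N}\log\frac1\delta .
\]
The last step uses $S/(eN\delta)\ge(r/N)^2/(2e\delta)\ge\delta^{-1/2}$, which holds because $4e^2<30$.
\end{proof}

\subsection{Weak Regret}

\begin{proof}[Proof of Theorem~\ref{thm:weaklower}]
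\emph{The initial cover.} As in the proof of Theorem~\ref{thm:id}, Lemma~\ref{lem:star}(c) shows that under $P^0$ the graph $G_\infty$ almost surely has no isolated vertex. Let $C_t$ be the event that $G_t$ has none, so $\PP_{P^0}(C_t)\to1$.

On $C_t$, choose by a fixed rule a minimal spanning subgraph $H\subseteq G_t$ without isolated vertices, and a vertex $z$ of maximum degree in $H$. By minimality, the components of $H$ are stars. Hence at least $N/2$ vertices are leaves (have degree one), and at least one leaf is adjacent to $z$. For $w\ne z$, summing degrees gives $2|H|\ge2\deg_Hw+N-2$, where $|H|$ is the number of edges. If also $v$ is a leaf, then at least $|H|-\deg_Hw-1\ge\lceil N/2\rceil-2$ edges avoid both $v$ and $w$.

\emph{The decoy.} For $v\ne w$, let $\sigma_{vw}$ be the first round that compares $\{v,w\}$. Let $A_{vw}$ be the event that
\begin{itemize}
\item $C_t$ holds, $v$ is a leaf of $H$, $w\ne z$, and $\sigma_{vw}<\infty$; and
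\item by round $\max\{t,\sigma_{vw}\}$, the arm $v$ has met at least $N-2-r$ arms outside $\{v,w\}$.
\end{itemize}
Under $P^0[v,d]$, the arm $v$ almost surely meets all other arms. Suppose $C_t$ holds and $v$ is a leaf. Then $A_{vw}$ holds for at least $r$ values of $w$, namely the last $r+1$ arms that $v$ meets, with $z$ excluded. If $v$ is moreover adjacent to $z$ in $H$, then $A_{vw}$ holds for at least one $w$ even when $r=0$. Indeed, either $v$ has met all arms by round $t$ and any $w\notin\{v,z\}$ works, or its last new opponent arrives after round $t$ and so is not $z$.

The conditions on $v$ just used are determined by round $t$. Continuity therefore gives
\[
\liminf_{d\to0}\sum_{v\ne w}\PP_{P^0[v,d]}(A_{vw})\ge\max\{1,rN/2\}\,\PP_{P^0}(C_t).
\]
The sum has $N(N-1)<N^2$ terms. Choosing $t$ large and then $d$ small, we obtain $v,w$ with
\begin{equation}\label{eq:decoy}
(1+2d)^{-t}\,\PP_{P^0[v,d]}(A_{vw})>\max\{1,rN/2\}/N^2 .
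\end{equation}

\emph{The winner.} Let $P_\epsilon=(P^0[v,d])[w,\epsilon]\in\overline\cO$. As $\epsilon\to0$, it converges to an instance that differs from $P^0[v,d]$ only in that $\{v,w\}$ is tied. The event $A_{vw}$ is a disjoint union of finite histories ending at round $\max\{t,\sigma_{vw}\}$, each with at most $t$ outcomes of that pair. By Fatou's lemma, $\liminf_{\epsilon\to0}\PP_{P_\epsilon}(A_{vw})$ is at least the left side of \eqref{eq:decoy}.

Under $P_\epsilon$, the winner $w$ almost surely meets every arm, by Lemma~\ref{lem:star}(c). On $A_{vw}$, count the edges avoiding $v$ and $w$, those containing $v$ but not $w$, and those containing $w$. This gives
\[
M\ge(\lceil N/2\rceil-2)+(N-2-r)+(N-1)=\mW-r.\qedhere
\]
\end{proof}

\subsection{The Iterated Logarithm}\label{app:lil}

\begin{lemma}[Farrell-type bound]\label{lem:farrell}
Fix a policy and instances $P_\gamma\in\cO_\gamma$. If a stopping time $\sigma$ has $\PP_{P^0}(\sigma=\infty)\ge q>0$, then
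\[
\limsup_{\gamma\downarrow0}\frac{\E_{P_\gamma}\sigma}{\gamma^{-2}\log\log(1/\gamma)}\ge\frac q8 .
\]
\end{lemma}

\begin{proof}
Suppose the ratio is at most $\kappa<\infty$ for all small $\gamma$. Put $\gamma_j=e^{-j^2}$, $t_j=\lfloor\gamma_j^{-2}/j\rfloor$, and $A_j=\{t_j<\sigma\le t_{j+1}\}$. Under $P_{\gamma_j}$, Pinsker's inequality gives $\PP(\sigma>t_j)\ge q-\sqrt{2/j}$. For large $j$, Markov's inequality gives $\PP(\sigma>t_{j+1})\le2\kappa(j+1)e^{-4j-2}\log j$. So $\PP_{P_{\gamma_j}}(A_j)\ge q-o(1)$.

The events $A_j$ are disjoint, so $\PP_{P^0}(A_j)\le1/j$ for infinitely many $j$. For large such $j$, \eqref{eq:com} yields
\[
8\kappa\log j\ge4\gamma_j^2\,\E_{P_{\gamma_j}}\sigma\ge(q-o(1))\log j-1 .
\]
Hence $\kappa\ge q/8$.
\end{proof}

For a $\delta$-correct algorithm, continuity gives $\PP_{P^0}(\tau<\infty,\widehat a\ne v)\le\delta$ for every $v$. Using two different arms $v$ gives $\PP_{P^0}(\tau=\infty)\ge1-2\delta$. The lemma thus shows that the term $\ell$ in Theorem~\ref{thm:cover} is necessary.

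\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Lower semicontinuity gives $\E_{P^0}M\le(1-q)\binom N2$. So under $P^0$, some pair $\{u,v\}$ is never compared with probability at least $q$. Let $\sigma$ be the number of rounds before its first comparison. This is a stopping time, since the seed and the past determine the next pair.

Let $P_\gamma\in\cO_\gamma$ rank $u$ first and $v$ second, and let $P'_\gamma$ exchange these two arms. The instances differ only on $\{u,v\}$, so the first $\sigma$ rounds have the same law under both. Each of these rounds omits $u$ or omits $v$. Hence
\[
\E_{P_\gamma}\sigma\le\E_{P_\gamma}R_\infty^{\rm weak}+\E_{P'_\gamma}R_\infty^{\rm weak},
\]
and Lemma~\ref{lem:farrell} completes the proof.
\end{proof}

\section{Cover-Guided Identification}\label{app:cover}

\subsection{Repairable Edge Covers}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
To add $x$ when $|A|$ is even, join it to any vertex. When $|A|$ is odd, detach an endpoint $y$ of the path and insert $\{x,y\}$. To delete a vertex of the path, join the other two if they are not already adjacent. To delete an endpoint of a single-edge component, which can happen only if $|A|\ge4$, remove that component and add its other endpoint back as above.
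\end{proof}

\subsection{Cost of \CC}

A \emph{step} is one iteration of the while loop, and it \emph{concerns} the arm $x$ chosen in that iteration. An arm can be revived only during its own turn and cannot be eliminated during that turn. So in one pass, at most three successes concern any given arm. A pass has at most $N$ revivals and at most $2N-1$ eliminations. Thus $k\le3N-1$ and $\lambda\ge\log(1/\delta_0)\ge36\log2$ at all times.

\begin{lemma}[Cost of one pass]\label{lem:pass}
Given any history before pass $j$, the expected number of duels in that pass is $O(4^j[N\log(1/\delta)+\log j])$.
\end{lemma}

\begin{proof}
Truncate the pass after a fixed number of steps, so that all expectations below are finite. Call a step \emph{strong} if $p_{u,v}>1/2+g/2$ and \emph{weak} otherwise. Let $K_+$ and $K_-$ count these steps, and put $K=K_++K_-$.

By Hoeffding's inequality, a weak probe raises the credit with probability at most $e^{-3}<1/20$, so its mean increment is at most $-9/10$. Each turn starts with credit $1$, and credit is never negative. All increments therefore sum to at least $-N$, which gives $\frac9{10}\E K_-\le N+\E K_+$. In particular, $\E K\le2N+3\E K_+$.

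A strong step is a success with conditional probability at least $(1-e^{-4\lambda})/\lambda\ge1/(2\lambda)$. Let $\Lambda$ be the sum of $\lambda$ over the successful steps. Then $\E K_+\le2\E\Lambda$, and so
\begin{equation}\label{eq:steps}
\E K\le2N+6\,\E\Lambda .
\end{equation}
Let $L$ count the confirmations in the pass. The successes have distinct values of $k$. Their values of $h_x$ sum to at most $3L$, because at most three of them concern each arm. Using $\sum_{k=1}^{3N}\log(3N/k)\le3N$, we get
\[
\Lambda\le\Lambda_0+3L\log2,\qquad
\Lambda_0:=3N\log\frac1{\delta_0}+\log(3Nj^2)+3N .
\]
Each step confirms with probability at most $1/(36\log2)$, so $\E L\le\E K/(36\log2)$. Substituting in \eqref{eq:steps} gives $\E K\le2N+6\Lambda_0+\E K/2$, that is, $\E K\le4N+12\Lambda_0$.

The conditional expected length of a step is at most $24/g^2+(32\lambda/g^2+1)/\lambda\le57/g^2$. Monotone convergence removes the truncation.
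\end{proof}

\begin{lemma}[Termination]\label{lem:stop}
Algorithm~\ref{alg} satisfies the bound on $\E\tau$ in Theorem~\ref{thm:cover}, and its returned scale satisfies $\E g^{-2}=O((\Delta^\star)^{-2})$.
\end{lemma}

\begin{proof}
Let $j_0=\lceil\log_2(1/\Delta^\star)\rceil$ and consider a pass $j\ge j_0$. During the turn of $a^\star$, whether it is active or not, each probe raises its credit with probability at least $19/20$. Thus $19^{-X}$ is a supermartingale during this turn, and the credit reaches zero with probability at most $1/19$. The pass is almost surely finite by Lemma~\ref{lem:pass}, so otherwise the algorithm returns within it. Pass $j_0+i$ is therefore reached with probability at most $19^{-i}$. Since $4<19$, summing Lemma~\ref{lem:pass} over the passes gives $\E\tau=O(4^{j_0}[N\log(1/\delta)+\log j_0])$. The same tail bound gives $\E g^{-2}=O(4^{j_0})$.
\end{proof}

\subsection{Correctness and Pair Count}

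Call a success \emph{false} if $p_{u,v}\le1/2+g/8$ in that step. Let $Z_x$ count the false successes concerning $x$, let $Z=\sum_xZ_x$, and let $V$ count the revivals.

\begin{lemma}[False successes]\label{lem:false}
We have $V\le Z$, and $\E Z_x\le\delta_0$ for every arm $x$.
\end{lemma}

\begin{proof}
A revival of $x$ and the preceding elimination of $x$ are successes in opposite directions on the same pair. At least one of them is false, and different revivals give disjoint couples. Hence $V\le Z$.

Restrict all counts to the first $J$ passes, so that they are bounded. By Hoeffding's inequality, a confirmation is a false success with conditional probability at most $e^{-\lambda}$. Let $W_j$ count the successes of pass $j$. The confirmations concerning $x$ in that pass have $h_x=0,1,2,\ldots$ and $k\le W_j$, so their values of $e^{-\lambda}$ sum to at most $2\delta_0(W_j+j^{-2})/(3N)$. There are at most $N-1+V$ eliminations, so $\sum_jW_j\le N-1+2Z$. Since $\sum_jj^{-2}<2$,
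\[
\E Z_x\le\frac{2\delta_0}{3N}\,(N+1+2\,\E Z).
\]
Summing over $x$ and using $N\ge3$ gives $\E Z\le\delta_0N$. Substituting this back gives $\E Z_x\le\delta_0$. Now let $J\to\infty$.
\end{proof}

\begin{lemma}[Pair count]\label{lem:count}
A run compares at most $\mI+2V$ pairs. At most $\mI-2+2V$ of them avoid $\widehat a$.
\end{lemma}

\begin{proof}
Every compared pair has belonged to $F$, so it suffices to count insertions into $F$. The initial cover accounts for $\lceil N/2\rceil$ of them. There are $N-1+2V$ successes, and each one except the last inserts at most one edge. The total is at most $\lceil N/2\rceil+N-2+2V=\mI+2V$.

Some initial edge contains $\widehat a$. The last repair leaves two active arms, one of which is $\widehat a$, so it inserts either nothing or an edge containing $\widehat a$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover} and Corollary~\ref{cor:hard}]
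Lemma~\ref{lem:stop} bounds $\E\tau$. A wrong output requires an elimination of $a^\star$, which is a false success concerning $a^\star$. Its probability is at most $\delta_0$. Lemmas~\ref{lem:false} and~\ref{lem:count} give $\E(M-\mI)_+\le2\delta_0N\le\delta N$.

For the corollary, run \CC$(\delta^2)$ and stop with an arbitrary answer at the first revival. Then $M\le\mI$ always. An error requires $Z\ge1$, which has probability at most $\delta^2N\le\delta$. Stopping early cannot increase $\tau$.
\end{proof}

\section{Weak and Strong Regret}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
If $c=a^\star$, the watch incurs no weak regret. Any success in it would be false, and $k=0$ throughout. So it ends with probability at most $\sum_j2\delta_0j^{-2}/(3N)\le\delta_0$.

If $c\ne a^\star$, then $a^\star$ has a turn in each pass, and there is at most one success. The proofs of Lemmas~\ref{lem:pass} and~\ref{lem:stop} apply unchanged and bound the expected length of the watch by $O((\Delta^\star)^{-2}[N\log(1/\delta)+\ell])$.

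Given its past, each cycle therefore has expected regret of this order and is followed by another with probability at most $2\delta_0$. Summing the geometric series proves the regret bound.

By Lemma~\ref{lem:count}, a cycle uses at most $(\mI-2+2V)+(N-1)=\mW+2V$ pairs, which is at most $3N$ in expectation. The expected number of cycles after the first is at most $4\delta_0$. Hence $\E(M-\mW)_+\le2\delta_0N+12\delta_0N\le\delta N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Call a run \emph{clean} if it has no false success. A run started in phase $s$ fails to be clean with probability at most $N/B_s$, by Lemma~\ref{lem:false}. Scales decrease within a run, so the output of a clean run has $p_{\pi(x),x}>1/2+g/8$ for all $x\ne c$. By Hoeffding's inequality, the recheck of phase $s$ rejects such an output with probability at most $N/B_s$.

The expected number of unclean runs plus rejections of clean outputs is thus at most $2\sum_{s\ge0}N/B_s\le4N/B_0\le\eta$. Each run after the first can be charged to a different one of these events, so the expected number of runs is at most $1+\eta$. If none of the events occurs, there is a single run and it has $V=0$. Rechecks use no new pairs, so $M\le\mI$ in that case.

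Let $S$ be the largest $s$ with $s=0$ or $B_{s-1}\le T$. Only phases $0,\ldots,S$ can start by round $T$, and
\[
\sum_{s\le S}\log B_s\le2\log B_S=O(\log(NT/\eta)).
\]
By Lemma~\ref{lem:stop}, the runs in these phases cost $O((\Delta^\star)^{-2}[N\log B_S+\ell])$ in expectation. By the same lemma, the sum of $g^{-2}$ over all runs has expectation $O((\Delta^\star)^{-2})$, so the rechecks cost $O(N(\Delta^\star)^{-2}\log B_S)$.

If a stored arm $c$ is wrong, the recheck includes the pair $(\pi(a^\star),a^\star)$ and passes with probability at most $1/B_s$. A new run errs with probability at most $1/B_s$. Each self-play block therefore has expected regret at most $2$. In total,
\[
\E R_T^{\rm str}=O\bigl((\Delta^\star)^{-2}[N\log(NT/\eta)+\ell]\bigr).
\]
If $T\le N(\Delta^\star)^{-2}$, the claimed bound follows from $R_T^{\rm str}\le T$. Otherwise $\log N$ and $\ell$ are both $O(\log T)$, and it follows from the last display.
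\end{proof}

\end{document}
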